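# Weak Estimation beyond Histograms: The Memory Needed to Make an Arbitrary Estimator Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Discretized Weak Estimator (SDWE) tracks a changing multinomial distribution while storing only a histogram. This histogram is distributed as that of a window of $N$ observations in which every arrival overwrites a random entry. We ask how much memory is needed to give the same forgetting to an arbitrary deterministic one-pass estimator with $b$ bits of state. On every stream fixed in advance, and at each single time, the output must be distributed as the estimator's value on this window, up to total variation distance $\delta$. We count the expected number of bits kept between observations and do not restrict computation.

For large $N$, $b\ge4\log_2N$ and fixed $\delta\in(0,1/2]$, we determine the worst-case memory up to constant factors. It is $\Theta(b\log N)$ for estimators that ignore the order of their data, and $\Theta(b\sqrt N\log N)$ in general. The exact law, $\delta=0$, is attained with $O(b\log^2N)$ and $O(b\sqrt N\log N)$ bits respectively. In contrast, a sliding window, or the joint law of all the outputs, can require $\Omega(bN)$ bits.

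**Keywords:** *Weak Estimators, Non-Stationary Environments, Data Streams, Space Complexity*

## 1 Introduction

An estimator that follows a changing environment must discard old data. The usual remedy is to apply a batch estimator to the last $N$ observations. This works for every estimator, but the window has to be stored, even when the estimator itself needs very little memory.

For multinomial data, the SDWE of Yazidi, Oommen, Horn and Granmo [1] avoids this cost. It behaves as if each new observation overwrote a random entry of a window, and it draws the overwritten letter from its own histogram. The window is therefore never stored. The authors ask how the scheme can be generalized to other distributions, and they leave a hierarchical version open.

The difficulty is that most estimators cannot undo an observation. A sample maximum does not reveal the second largest value, and a gradient method cannot retract an old step.

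We show that nothing has to be undone. Every one-pass estimator can be given the forgetting of the SDWE by keeping far fewer than $N$ copies of its state, and we determine how many copies the worst case requires. The requirement, made precise in Section 4.1, concerns the law of the output at each single time, on streams that do not depend on the procedure's random choices.

## 2 Related Work and State-of-the-Art

The binomial SDWE goes back to Samaniego [2] and was analyzed by Leighton and Rivest [3]. Its multinomial form is Ryabko's *imaginary sliding window* [4], which is the closest predecessor of this work. Its mean is the continuous weak estimator of Oommen and Rueda [5]. All these schemes estimate letter frequencies. Estimation with finite memory is surveyed in [6].

Random overwriting is also a standard way of maintaining a time-biased sample [7, 8]. Any estimator can be run on such a sample, but the sample is stored. The recent generic sliding-window transformation of [9] also works by storing a sample.

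Other methods keep only summaries. Exponential histograms [10] and smooth histograms [11] approximate the value of a statistic on a sliding window, provided that the statistic is suitably regular. Time-decay methods [12, 13, 14] treat aggregates of weighted observations. We know of no earlier method that reproduces the law of an arbitrary estimator on a randomly overwritten window without storing the window.

We use several known ideas: dyadic blocks [15], the merging of states of a symmetric computation [16], the simulation of a probability through its binary digits [17], and coalescing couplings of Markov chains [18]. The lower bounds use the standard information argument for indexing.

### 2.1 Contributions of the Paper

For large $N$ and $b\ge4\log_2N$, the worst-case expected memory is as follows. An estimator is called *symmetric* if its value does not depend on the order of the data.

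| Requirement | Symmetric estimators | All one-pass estimators |
|---|---|---|
| Law at each time, fixed $\delta\in(0,1/2]$ | $\Theta(b\log N)$ | $\Theta(b\sqrt N\log N)$ |
| Law at each time, exactly | $\Omega(b\log N)$ and $O(b\log^2N)$ | $\Theta(b\sqrt N\log N)$ |
| Joint law of all outputs, or a sliding window | $\Omega(bN)$ | $\Omega(bN)$ |

- The upper bounds need no statistical model and no smoothness of the estimator.
- The lower bounds hold for all randomized procedures, not only for those that keep copies of the estimator.
- Both constructions use exactly $N$ observations, and each observation is used with exactly the probability that it has under the SDWE. This yields an error bound for arbitrary independent non-stationary data.

## 3 Backward and Exchangeable Properties of the Window

Fix $N\ge2$ and put $\rho=1-1/N$. Let $\sigma_i$, $i\in\mathbb Z$, be independent and uniform on $N$ *slots*. Observation $x_i$ is written into slot $\sigma_i$. The *survivors* of the interval $(s,t]$ are
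$$V(s,t)=\{i\in(s,t]:\ \sigma_j\ne\sigma_i\text{ for all }j\in(i,t]\}.$$
The *window* is $W_t=V(-\infty,t)$. It has $N$ elements almost surely. We write
$$K_t(i)=|W_t\cap(-\infty,i]|=N-|V(i,t)|$$
for the number of slots not drawn during $(i,t]$.

Suppose that the normalized histogram of the window is $(p_a)$ and that letter $a$ arrives. A different letter is overwritten with probability $1-p_a$, and in that case it is $c$ with probability $p_c/(1-p_a)$. These are the update rules (17)–(19) of [1]. Thus the histogram of $W_t$ is the SDWE.

**Lemma 1**

(a) *Given $W_t\cap(i,t]$, the index $i$ belongs to $W_t$ with probability $K_t(i)/N$. Unconditionally, it does so with probability $\rho^{t-i}$.*

(b) *Let $-\infty\le r<s\le t$. Given $V(r,s)$, its members occupy uniformly random distinct slots. The sets $V(r,s)$ and $V(s,t)$ are independent. If their sizes are $k$ and $m$, then $V(r,t)$ is the union of $V(s,t)$ and a uniformly random subset of $V(r,s)$. The size of that subset is the hypergeometric number of $k$ random distinct slots that fall among $N-m$ given slots.*

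(c) *$K_t(t-a)$ has mean $N\rho^a$ and variance at most $\min\{N\rho^a,\ a^2/N\}$.*

**Proof:** (a) The slot $\sigma_i$ is independent of the later draws, and it must avoid all of them.

(b) The two sets depend on disjoint draws. Renaming the slots within $(r,s]$ changes neither the law of the draws nor $V(r,s)$. A member of $V(r,s)$ survives to time $t$ exactly when its slot is among the $N-m$ slots not drawn in $(s,t]$.

(c) Each slot is missed with probability $\rho^a$. These events are negatively correlated, since $(1-2/N)^a\le\rho^{2a}$. This gives the mean and the first variance bound. Resampling one of the $a$ draws changes the count by at most one, and only if the old or the new value equals another draw. That has probability at most $2a/N$, so the Efron–Stein inequality gives the second bound. ∎

Our constructions need some knowledge of future draws. The next lemma shows that they need to store only that knowledge, and not the draws.

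**Lemma 2** *Let $(Y_i,Z_i)_{i\in\mathbb Z}$ be countably valued, with a law invariant under shifts by $P$. Suppose that the law of $(Y_i,Z_{i-1})$, given $Z_i$ and all $(Y_j,Z_j)$ with $j>i$, depends only on $Z_i$ and $i\bmod P$. Then the sequence can be generated forward in time while storing only $Z_i$ and $i\bmod P$. The same holds on a finite interval, with the position in the interval stored in place of $i\bmod P$.*

**Proof:** By iterating the hypothesis, $(Y_j,Z_{j-1})_{j\le i}$ and $(Y_j,Z_j)_{j>i}$ are conditionally independent given $Z_i$. This relation is symmetric. We may therefore draw the first $Z$ from its marginal law, and then draw each $(Y_{i+1},Z_{i+1})$ from its conditional law given $Z_i$. ∎

## 4 Two Direct Solutions

### 4.1 Definitions

A *$b$-bit estimator* has at most $2^b$ states, an initial state, a deterministic update map and an output map. Let $F$ denote its output after reading $N$ observations. It is *symmetric* if $F$ is invariant under permutations of these observations.

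The stream $x_1,x_2,\ldots$ is arbitrary but fixed in advance. To initialize the window, we set $x_i=x_0$ for $i\le0$, where $x_0$ is a known symbol. For an $N$-element set $W$ of indices, $F(W)$ is the output on the observations $(x_i)_{i\in W}$, read in their order of arrival.

A *$\delta$-weak version* of the estimator is a randomized procedure that reads the stream once and has the following property. For every stream and every $t$, the law of its output at time $t$ is within total variation distance $\delta$ of the law of $F(W_t)$.

Between observations the procedure keeps only a word of a prefix-free binary code. Its *memory* is the supremum, over streams and times, of the expected length of this word. Computation within a step is free, and random bits are lost unless they are stored. Our lower bounds remain valid if the time $t$ is also supplied for free.

In all lower bounds, $N$ is sufficiently large, $b\ge4\log_2N$, and $\beta=\lfloor b/2\rfloor$. Observations are $b$-bit words, so each can hold a tag in $\{0,\ldots,N\}$ followed by $\beta$ further bits.

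### 4.2 The Direct Solutions

All our lower bounds rest on one lemma.

**Lemma 3** *Let $B_1,\ldots,B_n$ be independent and uniform on $\{0,1\}^\beta$. Suppose that the stream depends on them only up to time $T$ and is fixed afterwards. If each $B_l$ can be guessed with probability at least $0.4$ from the outputs after time $T$, then the memory is at least $n(0.4\beta-1)$.*

**Proof:** Let $Z$ be the word stored at time $T$. Later outputs depend on the $B_l$ only through $Z$, so Fano's inequality gives $I(B_l;Z)\ge0.4\beta-1$. By independence,
$$\sum_lI(B_l;Z)\le I(B_1,\ldots,B_n;Z)\le H(Z).$$
Finally, $H(Z)$ is at most the expected length of $Z$. ∎

One might try to use an ordinary sliding window, or to imitate the entire trajectory of the random window, as the SDWE does for histograms. Neither is possible with small memory. Part (a) below is well known [10].

**Theorem 1** *For large $N$ and $b\ge4\log_2N$, each of the following tasks needs $\Omega(bN)$ memory:*

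(a) *to output at each time, with probability at least $1/2$, the maximum of the last $N$ $b$-bit observations;*

(b) *to output a sequence whose joint law is within distance $1/2$ of that of $(F(W_t))_{t\ge1}$, where $F$ is the exclusive-or of $b$-bit observations.*

**Proof:** (a) Let $x_l=(N-l,B_l)$ for $1\le l\le T=\lfloor N/2\rfloor$, and let all other observations be zero. The correct answer at time $l+N-1>T$ is $x_l$. Apply Lemma 3.

(b) Let $x_l=(l,B_l)$ for $1\le l\le T=\lfloor N/10\rfloor$, and let all other observations be zero. After time $T$, the exclusive-or of two consecutive ideal outputs is the word just overwritten. Each $l\le T$ lies in $W_{T+1}$ with probability at least $\rho^T\ge0.9$, and its word is then eventually revealed. The procedure's outputs thus reveal $B_l$ with probability at least $0.4$. Apply Lemma 3. ∎

**Remark:** Part (b) explains why Section 4.1 prescribes the law at each single time. We are free to couple the windows at different times in any way, and both constructions exploit this freedom.

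## 5 Design of the Weak Version for the Symmetric Case

**Theorem 2** *For every $\delta\in[0,1/2]$, every symmetric $b$-bit estimator has a $\delta$-weak version with memory*
$$O\big((b+\log N)\,\log N\,\log(2+\min\{N,1/\delta\})\big),$$
*where $1/0=\infty$. Its output is $F(\widehat W_t)$ for a random $N$-element set $\widehat W_t$, whose law does not depend on the data and satisfies $\Pr(i\in\widehat W_t)=\rho^{t-i}$ for all $i\le t$.*

**Theorem 3** *For large $N$ and $b\ge4\log_2N$, every $\frac12$-weak version of the maximum of $b$-bit integers needs $\Omega(b\log N)$ memory.*

**Proof of Theorem 2:** We assume $N\ge16$. Smaller values are covered by Theorem 4, whose proof is independent.

**Merging.** We first recall, following [16], that states can be merged. A *copy* for a multiset $A$ of at most $N$ observations is a pair $(q,|A|)$ with two properties:

- the state $q$ is reachable by some word of length $|A|$;
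- reading any further $N-|A|$ observations $z$ from $q$ gives the output $F(A\cup z)$.

Let $(q,n)$ and $(q',n')$ be copies for $A$ and $A'$, with $n+n'\le N$. Choose a word $w$ of length $n'$ that reaches $q'$, and feed it to $q$. For all $z$ of length $N-n'$ we have $F(w\cup z)=F(A'\cup z)$, so the result is a copy for $A\cup A'$.

We may therefore store *groups* of observations, at $b+O(\log N)$ bits each. Groups can be enlarged, duplicated, merged and discarded, but not split.

**The time scales.** Let $M$ be the power of two in $(N/32,N/16]$, and put $p=M/N$. Let $L$ be the largest power of two not exceeding $\max\{1,\min\{\delta N,M\}\}$. At time $t$, let $\tau$ and $s$ be the largest multiples of $M$ and $L$, respectively, that do not exceed $t$. Three independent layers handle the intervals $(-\infty,\tau]$, $(\tau,s]$ and $(s,t]$.

**Layer 1: the distant past.** For any requested $k\le N$, this layer supplies a uniformly random $k$-subset of a set distributed as $W_\tau$.

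Call $((e-1)M,eM]$ *epoch* $e$, and call the multiples of $M$ *boundaries*. At time $i$, a slot is in *class* $e$ if it is next drawn during epoch $e$. Let $n_e(i)$ be the size of this class. At a boundary $\tau'\le(e-1)M$, class $e$ is *heavy* if
$$n_e(\tau')>1+\sum_{e'>e}n_{e'}(\tau').$$
It is *loose* at time $i$ if it is heavy at some boundary $\tau'\ge i$.

Let $Z_i$ list the sizes and looseness flags of the classes, from the epoch containing $i+1$ to the last nonempty class. Let $Y_i$ be the class of slot $\sigma_i$ at time $i$. Both are recorded relative to the current epoch. Given the later draws, $Y_i=e$ with probability $n_e(i)/N$. Moreover, $Z_{i-1}$ is determined by $Z_i$, $Y_i$ and $i\bmod M$. By Lemma 2, we can generate this process forward in time.

For $i\le(e-1)M$, the slots of class $e$ hold exactly the observations $x_j$ with $j\le i$ and $Y_j=e$. This collection only grows with $i$. We store its members individually while the class is loose, and as one group afterwards. At each boundary we take a snapshot of all the classes, keep the snapshot for one epoch, and then stop maintaining the class whose epoch begins.

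Order the groups of a snapshot by decreasing $e$. Each has size at most one plus the total size of its predecessors, because heavy classes are stored as singletons. By induction, every $k\in\{0,\ldots,N\}$ is a sum of group sizes.

We choose such a representation as a function of $k$ and $Z_\tau$, and take the required singletons uniformly within their classes. The selected set of slots is independent of the draws up to time $\tau$. By Lemma 1(b), its contents form a uniformly random $k$-subset of $W_\tau$.

It remains to count the groups. The expected time needed to draw every slot is $O(N\log N)$, so $Z_i$ lists $O(\log N)$ classes in expectation.

To count singletons, start at a boundary and follow the number $n$ of slots not yet drawn, epoch by epoch. A heavy class arises only if at least $n/2+1$ of these slots are drawn in one epoch. Any $j$ specified slots are all drawn in an epoch with probability at most $p^j$. Since $p\le1/16$, a heavy class thus arises with probability at most
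$$2^np^{n/2+1}\le p\,2^{-n}.$$
The expected number of epochs that begin with a given $n\ge1$ is at most $1/(1-\rho^M)\le2/p$. Hence the heavy classes at a boundary have expected total size at most $\sum_n2n2^{-n}=4$.

A slot in class $e$ at a boundary $\tau'\ge i$ is also in that class at time $i$ with probability $\rho^{\tau'-i}$, independently of the draws after $\tau'$. The expected number of members of loose classes is therefore at most
$$4\sum_{\tau'\ge i}\rho^{\tau'-i}\le8/p\le256.$$
Layer 1 thus keeps $O(\log N)$ groups in expectation.

**Layer 2: dyadic blocks.** For each power of two $\ell$ with $L\le\ell<M$, cut time into aligned blocks of length $\ell$. Simulate the survivors of each block with its own independent draws.

Within a block ending at $t'$, the count $|V(i,t')|$ and the indicator of $i\in V(i-1,t')$ satisfy the hypothesis of Lemma 2. We can therefore draw the total number $k$ of survivors when the block starts, and learn on each arrival whether that observation survives.

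Write $k=1+2+\cdots+2^{g-1}+k'$ with $0\le k'<2^g$. Open groups with these capacities, and assign each survivor to a group with probability proportional to the group's remaining capacity. This produces a uniformly random partition of the survivors. Every integer between $0$ and $k$ is a sum of capacities, so a uniformly random subset of any requested size is available as a union of groups.

For each $\ell$ we keep the block under construction and the last completed block. The completed blocks indicated by the binary digits of $s-\tau$ tile $(\tau,s]$. Layer 2 keeps $O(\log N\cdot\log(M/L))$ groups.

**Layer 3: the newest observations.** If $L=1$, this layer is empty. Otherwise it supplies a subset of $(s,t]$ that contains each $i$ *independently* with probability $\rho^{t-i}$. It is restarted at every multiple of $L$.

Put $u_i=1-\rho^{i-s}<1/16$. Index $i$ must be omitted with probability
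$$1-\rho^{t-i}=\frac{u_t-u_i}{1-u_i}.$$
Let $d_j(u)$ be the $j$th binary digit of $u$, using the terminating expansion when there is a choice. Call level $j$ *active* for $i$ at time $t$ if $u_i$ and $u_t$ differ within their first $j-1$ digits. Only levels $j\ge6$ can be active.

If the first difference occurs at digit $j_0$, then $d_{j_0}(u_t)=1$ and $d_{j_0}(u_i)=0$. Since $2^{-j_0}=\sum_{j>j_0}2^{-j}$, we obtain
$$u_t-u_i=\sum_{j\text{ active}}2^{-j}\big[d_j(u_t)+1-d_j(u_i)\big].\tag{1}$$

On arrival, $i$ independently receives one label:

- *intermittent at level $j$*, with probability $2^{-j}/(1-u_i)$, for $j\ge6$;
- *mortal at level $j$*, with probability $2^{-j}(1-d_j(u_i))/(1-u_i)$, for $j\ge6$;
- *permanent*, with the remaining probability, which is positive.

A mortal index is omitted once its level is active. An intermittent index is omitted when its level $j$ is active and $d_j(u_t)=1$. By (1), the probability of omission is exactly the required one.

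Since $u_t$ increases with $t$, an active level stays active. All indices of level $j$ that are still waiting share their first $j-1$ digits with $u_t$, so they become active together. Three groups per level therefore suffice: waiting mortal, waiting intermittent and active intermittent. On activation, the first is discarded and the second is merged into the third. One more group holds the permanent indices.

The expected number of indices of level $j$ is at most $3L2^{-j}$. Hence Layer 3 keeps $O(\log N)$ nonempty groups in expectation, and their levels take $O(\log^2N)$ bits to record.

We now compare this subset with $V(s,t)$, reading both backward in time. By Lemma 1(a), $V(s,t)$ omits the index of age $a$ with conditional probability $1-K_t(t-a)/N$. Layer 3 uses the mean of this quantity, $\pi_a=1-\rho^a$. For $1\le a<L$ we have $\pi_a(1-\pi_a)\ge a/(4N)$.

The relative entropy of a Bernoulli law with mean $x$ from one with mean $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule and Lemma 1(c), the relative entropy of $V(s,t)$ from our subset is at most
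$$\sum_{a=1}^{L-1}\frac{\operatorname{Var}K_t(t-a)}{N^2\pi_a(1-\pi_a)}\le\sum_{a=1}^{L-1}\frac{4a}{N^2}\le\frac{2L^2}{N^2}.$$
By Pinsker's inequality, the total variation distance is at most $L/N\le\delta$.

**The output.** Start with the subset supplied by Layer 3. Visit the blocks that tile $(\tau,s]$ from the newest to the oldest. If $m$ indices have been selected so far, take from the next block a subset whose size has the hypergeometric law of Lemma 1(b). Finally, request from Layer 1 the number of indices still needed to reach $N$. Merge all the selected groups and apply the output map.

The resulting set $\widehat W_t$ has exactly $N$ elements. If Layer 3 supplied $V(s,t)$ exactly, Lemma 1(b) would give $\widehat W_t$ the law of $W_t$. The error is therefore at most $\delta$, and it is zero when $L=1$.

The inclusion probabilities are exact in Layer 3. Suppose that they are exact on $(s',t]$, and let $m$ be the number of indices selected there. Then $E[N-m]=N\rho^{t-s'}$. An index $i$ of the preceding block, or of the distant past, survives to $s'$ with probability $\rho^{s'-i}$. It is then retained with conditional probability $(N-m)/N$. Its inclusion probability is thus $\rho^{t-i}$, and the claim follows by induction.

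Finally, $M/L\le\min\{N,2/\delta\}$. Each group, class size and clock costs $b+O(\log N)$ bits at most, which gives the memory bound. ∎

**Proof of Theorem 3:** Put $n=\lfloor(\ln N)/8\rfloor$ and $T=8Nn$. For $1\le l\le n$, let every observation in the segment $I_l=(8N(l-1),8Nl]$ equal $(n+1-l,B_l)$. All other observations are zero. Consider the times
$$t_l=8Nl-4N+\lceil N\ln N\rceil>T.$$

By Lemma 1(c), the probability that $W_{t_l}$ contains an index preceding $I_l$ is at most $N\rho^{4N+N\ln N}\le e^{-4}$. The count $K_{t_l}(8Nl)$ has mean $e^4+o(1)$ and variance at most its mean. It therefore vanishes with probability at most $e^{-4}+o(1)$.

Thus, with probability at least $0.9$, the oldest member of $W_{t_l}$ lies in $I_l$, and the maximum is $(n+1-l,B_l)$. A $\frac12$-weak version reveals $B_l$ with probability at least $0.4$. Lemma 3 completes the proof. ∎

## 6 The Weak Version of a General One-Pass Estimator

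When order matters, states cannot in general be merged. Each stored state must then follow one subsequence of the stream. We couple the future windows so that their subsequences agree on the past as often as possible.

**Theorem 4** *Every $b$-bit estimator has a $0$-weak version with memory*
$$O\big((b+\log N)\sqrt N\log N\big).$$
*Its output is $F(\widehat W_t)$, where $\widehat W_t$ has the law of $W_t$ and is independent of the data.*

**Theorem 5** *For large $N$ and $b\ge4\log_2N$, there is a $b$-bit estimator with $b$-bit observations, every $\frac12$-weak version of which needs $\Omega(b\sqrt N\log N)$ memory.*

We need a standard estimate for random walks.

**Lemma 4** *Let $D_n$ be a nonnegative integer-valued supermartingale with steps in $\{-1,0,1\}$, absorbed at zero, with $D_0$ given. Suppose that, while positive, it moves with conditional probability at least $v$ at each of the first $n$ steps. Then $\Pr(D_n>0)\le5D_0/\sqrt{vn}$.*

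**Proof:** Put $h=\lceil\sqrt{vn}\rceil$. The claim is trivial unless $vn\ge1$ and $0<D_0<h$. Stop the process at $0$, at $h$, or at time $n$. It stops at $h$ with probability at most $D_0/h$.

Before stopping, the nonnegative quantity $D(2h-D)$ has conditional drift at most $-v$. The expected stopping time is thus at most $2hD_0/v$. Consequently,
$$\Pr(D_n>0)\le\frac{D_0}{h}+\frac{2hD_0}{vn}\le\frac{5D_0}{\sqrt{vn}}.\qquad∎$$

**Proof of Theorem 4:** For $i\in\mathbb Z$ and $0\le k\le N$, let $\xi(i,k)$ be independent Bernoulli variables with means $k/N$. For each $t$, define a chain running backward in time by
$$k_t(t)=N,\qquad k_t(i-1)=k_t(i)-\xi(i,k_t(i)).$$
Let $\widehat W_t=\{i\le t:\xi(i,k_t(i))=1\}$. By Lemma 1(a), this set has the law of $W_t$. All the chains use the same coins, so two chains that meet remain together at all earlier times.

**The registers.** Let $R_k(i)$ be the state of the estimator after reading the $k$ observations selected by the chain that is at level $k$ at time $i$. Writing $U$ for the update map, we have
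$$R_k(i)=\begin{cases}U(R_{k-1}(i-1),x_i)&\text{if }\xi(i,k)=1,\\ R_k(i-1)&\text{otherwise.}\end{cases}\tag{2}$$
The state $R_k(0)$ is obtained by reading $x_0$ exactly $k$ times. The output at time $t$ is read from $R_N(t)$.

Only the levels in $A_i=\{k_t(i):t\ge i\}$ will be needed at time $i$ or later. The set $A_i$ depends only on coins after time $i$, and
$$A_{i-1}=\{N\}\cup\{k-\xi(i,k):k\in A_i\}.\tag{3}$$
By Lemma 2, we can generate $A_i$ and $\xi(i,\cdot)$ forward in time while storing only $A_i$. By (3), the registers indexed by $A_i$ can be computed through (2) from those indexed by $A_{i-1}$. It remains to prove that $E|A_i|=O(\sqrt N\log N)$.

**The number of registers.** We may assume $N\ge4$. The chains cannot cross, because their steps are $0$ or $-1$. Also, $k_{t+1}(t)=N-1$. Put
$$X_n=k_t(t-n),\qquad D_n=X_n-k_{t+1}(t-n),\qquad q_n=\Pr(D_n>0).$$
Then $D_0=1$. Counting the gaps between consecutive chains gives
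$$E|A_i|=1+\sum_{n\ge0}q_n.\tag{4}$$
The conditional mean of $D_{n+1}$ is $\rho D_n$, and zero is absorbing. Hence $ED_n=\rho^n$, the sequence $q_n$ is nonincreasing, and $q_n\le\rho^n$.

Fix $1\le m\le N/4$. During the first $2m$ steps we have $X_n\ge N/2$, so each step lowers $X_n$ with probability at least $1/2$. By Hoeffding's inequality, $N-X_m\ge m/4$ except with probability $e^{-m/8}$.

On this event, consider any of the next $m$ steps at which $D_n>0$. The two chains use different coins. The upper chain moves while the lower one stays with probability
$$\frac{X_n}{N}\Big(1-\frac{X_n-D_n}{N}\Big)\ge\frac{m}{8N}.$$
Apply Lemma 4 conditionally on the first $m$ steps, and use $ED_m\le1$. This gives
$$q_{2m}\le e^{-m/8}+\frac{15\sqrt N}{m}.\tag{5}$$

By (5) and monotonicity, the terms of (4) with $n\le N/2$ sum to $O(\sqrt N\log N)$. Each term with $N/2<n\le2N\ln N$ is $O(N^{-1/2})$, so these terms also sum to $O(\sqrt N\log N)$. The remaining terms sum to $O(1)$, because $q_n\le\rho^n$. Each register and its level take $b+O(\log N)$ bits. ∎

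**Proof of Theorem 5:** The number of old observations left in the window serves as an address, and the following times produce disjoint ranges of addresses. Put
$$n=\Big\lfloor\frac{\sqrt N\ln N}{100}\Big\rfloor,\qquad t_l=\Big\lceil N^{0.6}\Big(1+\frac{20}{\sqrt N}\Big)^l\Big\rceil\quad(1\le l\le n),$$
$$J_l=\Big\{k:\ |k-N\rho^{t_l}|\le\frac{4t_l}{\sqrt N}\Big\}.$$
For large $N$ we have $n<t_1$, $t_n\le N^{0.8}+1$ and $t_{l+1}-t_l\ge19t_l/\sqrt N$. Consecutive centres are therefore at least $18t_l/\sqrt N$ apart, while the two radii sum to at most $9t_l/\sqrt N$. The sets $J_l$ are thus disjoint.

An observation is a marker, a blank, or a pair $(l,y)$ with $1\le l\le n$ and $y\in\{0,1\}^\beta$. The estimator keeps a counter and a $\beta$-bit word, both initially zero:

- a marker increments the counter, up to a maximum of $N$;
- a pair $(l,y)$ replaces the word by $y$ if the counter lies in $J_l$;
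- a blank changes nothing.The output is the word. Both the state and the observations fit in $b$ bits.

Let $x_0$ be the marker, let $x_l=(l,B_l)$ for $1\le l\le n$, and let all later observations be blanks. At time $t_l$, the window begins with $K_{t_l}(0)$ markers. By Lemma 1(c) and Chebyshev's inequality, this count lies in $J_l$ with probability at least $15/16$. The index $l$ belongs to the window with probability at least $1-t_l/N=1-o(1)$.

Hence $F(W_{t_l})=B_l$ with probability at least $0.9$. A $\frac12$-weak version outputs $B_l$ at time $t_l$ with probability at least $0.4$. Lemma 3, with $T=n$, gives memory at least $n(0.4\beta-1)=\Omega(b\sqrt N\log N)$. ∎

**Remarks:**

- The bounds are tight in the worst case over estimators. A particular estimator may be cheaper: for the histogram, the SDWE needs a single copy.
- The procedures based on Lemma 2 sample from reversed transition probabilities. We make no claim about the time needed to compute these probabilities.
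- There is an explicit variant that needs no reversal, for summaries that can be merged at any sample size. Suppose that observations expire *independently*, with probability $1/N$ per step, and that $N\ge16$. With $L=M$, Layer 3 is exact and Layer 2 disappears. In Layer 1, each arrival draws a geometric lifetime and joins the group of its expiry epoch. At a boundary, the survivors fall independently into the future epochs with probabilities $(1-\lambda)\lambda^j$, $j\ge0$, where $\lambda=\rho^M\ge1/2$. Each term is at most the sum of the later terms, so the greedy rule selects terms that sum to $\rho^{t-\tau}$. Taking the corresponding groups gives the exact law with $O(\log N)$ groups in expectation.

## 7 Consequences for Non-Stationary Environments

The convergence theorems of [1] concern multinomial frequencies in an environment that has stopped changing. We can now treat any estimator in an environment that changes at every step. Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance.

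**Corollary 1** *Let the observations be independent, with arbitrary laws $\mu_i$, and let $F$ be measurable. Let $Q_t$ be the law of the output of the procedure of Theorem 2 or Theorem 4. Let $Q_t^*$ be the law of $F$ on $N$ independent observations from $\mu_t$. Then*
$$h^2(Q_t,Q_t^*)\le\sum_{a\ge0}\rho^a\,h^2(\mu_{t-a},\mu_t).$$
*Here $\mu_i$ is the point mass at $x_0$ for $i\le0$.*

**Proof:** Given $\widehat W_t$, the selected observations have a product law with $N$ factors. Squared Hellinger distance is subadditive on products, cannot increase under $F$, and is jointly convex. Therefore
$$h^2(Q_t,Q_t^*)\le E\sum_{i\in\widehat W_t}h^2(\mu_i,\mu_t).$$
Substitute $\Pr(i\in\widehat W_t)=\rho^{t-i}$. ∎

The bound does not involve $\delta$. If the last $a$ observations have the same law, it is at most $N\rho^a$. After a switch, the entire law of the output thus converges geometrically to that of the batch estimator. For the histogram, the limit is the multinomial law, which recovers the means and variances in Theorems 3–6 of [1].

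Theorem 2 applies to every estimator computed from sums and extrema of finite-precision observations, including those based on the sufficient statistics of an exponential family. Theorem 4 also covers order-dependent rules, such as one pass of a deterministic gradient method in finite precision.

## 8 Conclusion

The forgetting of the SDWE does not depend on being able to remove an observation from a summary. For the law at each single time, on streams fixed in advance, it can be given to every deterministic one-pass estimator. For large $N$, $b\ge4\log_2N$ and fixed $\delta\in(0,1/2]$, the worst-case factor in expected memory is $\Theta(\log N)$ for symmetric estimators and $\Theta(\sqrt N\log N)$ in general.

One gap remains. For the exact law and symmetric estimators, we have only shown that the factor lies between $\log N$ and $\log^2N$. We also leave open the case of streams that react to earlier outputs, and fast sampling of the reversed chains.
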